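# Critical Sampling Density and Neighborhood Size for Forward Dual-Headway Unicycle Roadmaps in Narrow Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-headway safety test requires clearance ahead of the current pose and behind the goal pose in proportion to the distance between them. In a narrow corridor, it therefore rejects most long connections. In this paper, we ask whether a fixed density of random poses suffices to cross an arbitrarily long corridor. We consider a straight corridor of free width $w$, uniform Poisson pose samples of density $\nu$, and forward primitives with an orientation tolerance below a half turn. For headway and tailway coefficients $\kappa_h,\kappa_t$, the crossing probability with an unrestricted neighborhood radius stays bounded away from zero exactly when $\nu w^2>2\pi(\kappa_h+\kappa_t)$. Above this density, a neighborhood radius $\Delta$ supports corridors of length $\Delta^{\xi+o(1)}$, in units of $w$, where $\xi$ solves an explicit quadratic equation. Below it, for equal coefficients and plans that advance monotonically, we find the exact power law of the crossing probability. The proofs solve a one-dimensional oriented long-range percolation model, whose subcritical scaling limit is given by a Legendre function.

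## I. Introduction

Mobile robots in warehouses spend much of their time in long, narrow aisles. A feedback motion planner can use such an aisle only if its safety test accepts enough connections there. İşleyen, Kadu, van de Molengraft and Arslan [1] test a connection between unicycle poses using the convex hull of the two positions, a headway point and a tailway point. Their simulations show that the number of samples and the neighborhood size strongly affect the plans.

In this paper, we determine how large these two quantities must be for a plan to exist in a long corridor. The headway and tailway distances grow linearly with the length $r$ of a connection. Both poses must thus point within $O(w/r)$ of the corridor axis, which has probability of order $(w/r)^2$. This is the borderline decay for percolation in one dimension. It produces a phase transition in an empty convex corridor, where every straight-line connection would be safe.

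### A. Motivation and Related Literature

*1) Sampling Requirements of Roadmaps:* Covering arguments give sufficient sample counts in terms of path length and clearance [2]. For a corridor, they require a density that grows logarithmically with its length. Sufficient connection radii are known for geometric [3] and driftless systems [4], and Solovey and Kleinbort [5] use continuum percolation to identify the critical order of the radius for straight-line roadmaps. These last results add samples to a fixed problem. We fix the number of samples per squared corridor width, let the corridor grow, and obtain an explicit necessary and sufficient condition.

*2) Long-Range Percolation on the Line:* Independent edges with inverse-square probabilities have a phase transition [6], [7], also in the oriented case [8]. Our edges are dependent, since a well-aligned pose supports many of them. The closest earlier work is the rainbow percolation of Gracar and Lees [10], related to a model of Yukich [9]. There, two points are joined when each lies within the heavy-tailed radius of the other, and a nontrivial phase transition is proved. Our graph is oriented and has two different, dependent radii per vertex. Besides its threshold, we compute its truncation exponent and, in the symmetric case, its survival exponent and scaling limit. We know of no earlier determination of these quantities for such models.

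We borrow the four-point property of max point-tolerance graphs [11], the second-moment method for random coverings [12], and renormalization around a single bad block [13].

### B. Contributions and Organization of the Paper

For forward dual-headway roadmaps in a straight corridor, our contributions are:

- We find the critical sampling density, and show that crossing fails at that density.
- We find the exact exponent relating the neighborhood radius to the crossable length.
- We find the exact subcritical crossing exponent for monotone plans with equal coefficients.

Section II states these results. Section III analyzes the underlying percolation model. Section IV evaluates the formulas, and Section V concludes. All proofs are in the Appendix.

## II. Dual-Headway Roadmaps in a Corridor

### A. Roadmap Model

We take the free width as the unit of length, so the collision-free positions form $\mathcal F=[-1,\infty)\times[0,1]$. A pose is $(\mathrm x,\theta)$ with $\mathrm x=(x,y)$, and $e(\theta)=(\cos\theta,\sin\theta)$. Fix $\kappa_h,\kappa_t>0$ with $\kappa_h+\kappa_t<1$. For two poses at distance $r=\|\mathrm x-\hat{\mathrm x}\|$, let
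$$\mathrm x_h=\mathrm x+\kappa_h r\,e(\theta),\qquad \hat{\mathrm x}_t=\hat{\mathrm x}-\kappa_t r\,e(\hat\theta).$$
There is an *edge* from $(\mathrm x,\theta)$ to $(\hat{\mathrm x},\hat\theta)$ if the forward domain, safety and neighborhood conditions of [1] hold:

- **(E1)** $(\hat{\mathrm x}_t-\mathrm x_h)\cdot e(\theta)\ge0$ and $(\hat{\mathrm x}_t-\mathrm x_h)\cdot e(\hat\theta)>-\|\hat{\mathrm x}_t-\mathrm x_h\|$.
- **(E2)** $\mathrm{conv}(\mathrm x,\mathrm x_h,\hat{\mathrm x}_t,\hat{\mathrm x})\subseteq\mathcal F$.
- **(E3)** $r\le\Delta$ and $1-\cos(\theta-\hat\theta)\le\Delta_\theta$.

The tolerance $\Delta_\theta\in(0,2)$ is fixed, and $\Delta=\infty$ is allowed.

The samples form a Poisson process with $\nu>0$ poses per unit area and uniform headings. We add a fixed start pose $((0,y_0),\theta_0)$ with $0<y_0<1$ and $0<|\theta_0|<\pi/2$. A *plan* is a directed path from the start. It is *monotone* if $x$ increases along its vertices. Let $\mathrm{cross}(L,\Delta)$ be the probability that some plan reaches $x>L$, and let $\mathrm{cross}^\uparrow(L,\Delta)$ be the same probability for monotone plans.

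### B. Critical Density and Crossing Exponents

Put $\mu=\nu/2\pi$, $\lambda_h=\mu/\kappa_h$ and $\lambda_t=\mu/\kappa_t$. Let $\xi$ be the smaller root of
$$(\lambda_h-\xi)(\lambda_t-\xi)=\xi. \tag{1}$$
Then $0<\xi<\min(\lambda_h,\lambda_t)$, and $\xi>1$ if and only if $\mu>\kappa_h+\kappa_t$. Throughout, $c$ and $C$ are positive constants that may depend on the fixed parameters.

**Proposition 1** *(Critical Density).* If $\nu\le2\pi(\kappa_h+\kappa_t)$, then almost surely only finitely many poses are reachable from the start, even for $\Delta=\infty$. If $\nu>2\pi(\kappa_h+\kappa_t)$, then $\inf_L\mathrm{cross}^\uparrow(L,\infty)>0$.

For straight-line connections, the crossable length grows exponentially with the neighborhood radius, since only a stretch without samples blocks the corridor. Here it grows polynomially.

**Proposition 2** *(Neighborhood Size).* Let $\nu>2\pi(\kappa_h+\kappa_t)$. Then
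$$\mathrm{cross}(L,\Delta)\le C\exp(-cL\Delta^{-\xi})\qquad\text{for all }L,\Delta\ge1,$$
whereas $\liminf_{\Delta\to\infty}\mathrm{cross}^\uparrow(\Delta^k,\Delta)>0$ for every $k<\xi$.

**Proposition 3** *(Subcritical Crossing Exponent).* Let $\kappa_h=\kappa_t=\kappa$ and $\lambda=\nu/(2\pi\kappa)<2$. For every fixed $\delta\in(0,\infty]$, as $L\to\infty$,
$$\mathrm{cross}^\uparrow(L,\delta L)=L^{-\eta+o(1)},\qquad \eta=\frac{3-\sqrt{1+4\lambda}}2 .$$

*Proofs.* See Appendix I.

## III. Percolation with Forward and Backward Reaches

### A. Reach Model

Give the sites $i\in\mathbb Z$ independent, identically distributed pairs $(R_i^-,R_i^+)$ of nonnegative integers. Draw an *arc* $i\to j$ when
$$1\le j-i\le\min(R_i^+,R_j^-).$$
We call this a *reach model with parameter $\mu$* if $\mathbb P(R^-=R^+=0)>0$ and, for integers $s,t\ge0$ with $s+t\ge1$,
$$\Lambda(s,t):=\mathbb P(R^-\ge s,\ R^+\ge t)=\frac{\mu}{\kappa_ts+\kappa_ht}+O\big((s+t)^{-2}\big). \tag{2}$$
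The model is *symmetric* if $\kappa_h=\kappa_t$ and $(R^-,R^+)$ is exchangeable.

An *$n$-path* is a directed path whose arcs have length at most $n$. It *covers* $[a,b]$ if it starts at or before $a$ and ends at or after $b$. A *source of reach $R\ge1$* is site $0$ with its forward reach replaced by $R$. We write
$$T(R)=\sup\{i+R_i^+:\ i\text{ is reached from the source}\},\qquad H(R,n)=\mathbb P(T(R)\ge n),$$
where the source counts as reached.

**Lemma 1** *(Corridor Comparison).*

(i) There is a reach model with parameter $\mu$, built on the cells $i-1<x\le i$, such that every edge from a sample in cell $i$ to a sample in a cell $j>i$ gives an arc $i\to j$. For some fixed $\bar R$, monotone plans visit only cells reached from a source of reach $\bar R$.

(ii) There are reach models with parameter $\mu'<\mu$ arbitrarily close to $\mu$, each with a constant $M$, such that for every $R$, all $\ell\ge1$ and all large $n\le\infty$,
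$$\mathrm{cross}^\uparrow(\ell M,(n+1)M)\ge c_R\,\mathbb P(\text{an $n$-path from a source of reach $R$ covers }[0,\ell]),$$
with $c_R>0$.

If $\kappa_h=\kappa_t$, these models are symmetric.

*Proof.* See Appendix A.

**Lemma 2** *(Path Switching).* The union of the sites of two paths with the same endpoints is a path. If two $n$-paths both cover $[a,a+2n]$, then an $n$-path leads from the start of the first to the end of the second.

*Proof.* See Appendix B.

### B. Gaps That Block the Corridor

Let $u(d,n)$ be the probability that no arc $i\to j$ of length at most $n$ has $i\le0$ and $j\ge d$.

**Lemma 3** *(Unspanned Intervals).* Let $d\ge1$. Consider any i.i.d. reaches whose tails $\alpha_s=\mathbb P(R^+\ge s)$ and $\beta_s=\mathbb P(R^-\ge s)$ satisfy
$$|\alpha_s-\lambda_h/s|+|\beta_s-\lambda_t/s|\le C_0d/s^2\qquad(s\ge d).$$
Then $u(d,n)\le C(d/n)^\xi$, where $C$ depends only on $C_0,\lambda_h,\lambda_t$. In a reach model, also $u(1,n)\ge cn^{-\xi}$.

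*Proof.* See Appendix C.

Let $U_x(n)$ be the event that no arc $i\to j$ of length at most $n$ has $i\le x<j$.

**Lemma 4** *(Cut Sites).* If $\xi\le1$, then almost surely there are arbitrarily large $x$ with no arc from $[0,x]$ to $(x,\infty)$. If $\xi>1$, the probability that $U_x(n)$ fails for every integer $x\in[n,L]$ is at most $C\exp(-cLn^{-\xi})$.

*Proof.* See Appendix D.

### C. The Backbone and Survival

Temporarily set $R_0^+=R_n^-=\infty$. By Lemma 2, the sites that lie on some path from $0$ to $n$ form a single path $0=x_0<\dots<x_k=n$. We call it the *backbone* of $[0,n]$. Let $F_n$ and $G_n$ be the lengths of its first and last arcs.

**Lemma 5** *(Backbone Identity).* We have $\mathbb P(F_n\le R)=H(R,n)$. For every function $f$,
$$\mathbb E\sum_{m=1}^{k-1}f(x_m,\,x_m-x_{m-1},\,x_{m+1}-x_m)=\sum_{x=1}^{n-1}\mathbb E\big[f(x,G_x,F'_{n-x})\,\Lambda(G_x,F'_{n-x})\big], \tag{3}$$
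where $F'_{n-x}$ is a copy of $F_{n-x}$ independent of $G_x$. If $\xi>1$, then $\mathbb P(T(R)=\infty)>0$ for some $R$.

*Proof.* See Appendix E.

**Lemma 6** *(Survival with Short Arcs).* Let $1\le k<\xi$ and $\mathbb P(T(R)=\infty)>0$. The probability that an $n$-path from a source of reach $R$ covers $[0,n^k]$ stays bounded away from zero as $n\to\infty$.

*Proof.* See Appendix F.

### D. Exact Solution Below the Threshold

Consider a symmetric model with $\lambda=\lambda_h=\lambda_t<2$, and write $\lambda=\gamma(1+\gamma)$ with $0<\gamma<1$. Then $\xi=\gamma^2$ and $\eta=1-\gamma$. Let $\phi(z)=P_\gamma(2z-1)$, where $P_\gamma$ is the Legendre function of the first kind.

**Lemma 7** *(Legendre Limit Law).* As $R\to\infty$, $T(R)/R$ converges in distribution to a variable $Z\ge1$. It has an atom of mass $q=\sin(\pi\gamma)/(\pi\lambda)$ at $1$ and density $q\,\phi'(z)/z$ on $(1,\infty)$. Moreover, $\mathbb P(Z\ge z)\asymp z^{-\eta}$ for $z\ge1$, and
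$$\mathbb E Z^{-j}=\prod_{l=1}^j\Big(1-\frac{\lambda}{l(l+1)}\Big). \tag{4}$$

*Proof.* See Appendix G.

**Lemma 8** *(Survival Exponent).* For fixed $R$, $H(R,n)=n^{-\eta+o(1)}$. For each fixed $K$ and all large $n$, a $2n$-path from the source covers $[0,Kn]$ with probability at least $c_KH(R,n)$, where $c_K>0$.

*Proof.* See Appendix H.

## IV. Numerical Examples

For equal coefficients, (1) reads $\lambda=\xi+\sqrt\xi$. By Propositions 1 and 2, the threshold density for crossing a length $L=\Delta^k$, with $k\ge1$ and $\Delta\to\infty$, is therefore
$$\nu=2\pi\kappa\,(k+\sqrt k).$$
The simulations in [1] use $\kappa=1/3$. The critical density is then $4\pi/3\approx4.19$ samples per squared width. The table evaluates our formulas for this coefficient, omitting the $o(1)$ terms in the exponents.

| $\nu$ | Behavior |
|---|---|
| 1 | monotone crossing probability $L^{-0.65}$ |
| 2 | monotone crossing probability $L^{-0.40}$ |
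| 4 | monotone crossing probability $L^{-0.03}$ |
| 6 | crossable length $\Delta^{1.60}$ |
| 10 | crossable length $\Delta^{3.03}$ |

## V. Conclusions

In a straight corridor, the forward dual-headway safety test turns a random roadmap into an inverse-square percolation model. Its critical density is proportional to the sum of the headway and tailway coefficients, and no neighborhood radius compensates for a lower density. Above that density, one quadratic equation gives the trade-off between samples and neighborhood size.

Our lower bounds remain valid when backward primitives are added. Our upper bounds do not cover those primitives, or the projection step of [1], which moves the samples. The exact threshold with both primitives remains open, as does the subcritical exponent for unequal coefficients.

## Appendix: Proofs

### A. Proof of Lemma 1

Call a pose *right-facing* if $\cos\theta>0$. For such a pose, let $\kappa_h\rho^+$ and $\kappa_t\rho^-$ be the distances to the lines $y\in\{0,1\}$ along $e(\theta)$ and $-e(\theta)$. For other poses, set $\rho^\pm=0$.

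Put $D=\kappa_ts+\kappa_ht$. Integrating over $y$, the mean number of right-facing samples per unit length with $\rho^-\ge s$ and $\rho^+\ge t$ is
$$\Lambda_0(s,t)=\mu\int_{-\pi/2}^{\pi/2}(1-D|\sin\theta|)_+\,d\theta=\frac\mu D+O(D^{-3}).$$
Fix a sufficiently large integer $r_0$.

*(i)* Consider an edge with $\hat x>x$ and $r\ge r_0$. By (E2), both headings are within $O(1/r)$ of the horizontal. By (E1),
$$\frac{\hat{\mathrm x}-\mathrm x}{r}\cdot e(\theta)\ge\kappa_h-\kappa_t>-1,$$
so the first pose is right-facing. Since $\Delta_\theta<2$, so is the second. Thus (E2) gives $r\le\min(\rho^+,\hat\rho^-)$.

Set $R^\pm=0$ in empty cells and $R^\pm=r_0+\lfloor\max\rho^\pm\rfloor$ otherwise, with the maximum over the samples in the cell. An edge from cell $i$ to cell $j>i$ has $j-i<r+1$, so it gives an arc whether or not $r\ge r_0$. For the start, take $\bar R=r_0+\lceil\rho^+\rceil$, which is finite since $\theta_0\ne0$.

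To check (2), let $s\le t$ with $t$ large; the other case is analogous. Put $s'=(s-r_0)_+$ and $t'=t-r_0$. A single sample satisfies both $\rho^-\ge s'$ and $\rho^+\ge t'$ with probability $\Lambda_0(s',t')+O(t^{-2})$. The probability that two different samples are needed is at most
$$[\Lambda_0(0,t')-\Lambda_0(s',t')]\,\Lambda_0(s',0)=O(t^{-2}).$$

*(ii)* For large $M$, use the cells $iM<x\le(i+1)M-r_0$, and call a sample *eligible* if $|\theta|\le M^{-2}$. If a cell has exactly one eligible sample, set $R^\pm=(\lfloor\rho^\pm/M\rfloor-1)_+$ for that sample. Otherwise set $R^\pm=0$. The formula for $\Lambda_0$ gives (2) with
$$\mu'=\mu\,(1-r_0/M)\,e^{-2\mu(M-r_0)/M^2},$$
which tends to $\mu$ as $M\to\infty$.

Eligible samples in cells $0\le i<j$ are at horizontal distance at least $r_0$. Hence $(\hat{\mathrm x}_t-\mathrm x_h)/r$ is close to $(1-\kappa_h-\kappa_t,0)$, and (E1) holds. The orientation tolerance holds, and the end wall is not reached. Since $r\le(j-i+1)M$, every arc of length at most $n$ gives an edge for $\Delta=(n+1)M$.

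To attach the start, take a smooth graph over the $x$-axis, interior to $\mathcal F$, that leaves the start along its heading and merges into the center line. Tangent poses on a fine subdivision satisfy (E1)–(E3) strictly. With positive probability, there are samples close to all these poses. A monotone plan with bounded edge lengths then leads to an eligible sample with $\rho^+\ge(R+1)M$ in a fixed cell. This event is independent of all later cells, and that sample serves as the source.

If $\kappa_h=\kappa_t$, replacing $y$ by $1-y$ while keeping $\theta$ exchanges $\rho^-$ and $\rho^+$. This gives symmetry. ∎

### B. Proof of Lemma 2

Let $i<j$. Suppose an arc leaves $i$ and ends at or after $j$, and an arc enters $j$ from at or before $i$. Then $j-i\le\min(R_i^+,R_j^-)$, so $i\to j$ is an arc no longer than either. Applying this to consecutive sites of the union proves the first claim.

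For the second, the first path has a site in $[a,a+n)$ and the second has one in $(a+n,a+2n]$. Choose $i<j$ in $[a,a+2n]$, with $i$ on the first path and $j$ on the second, so that $j-i$ is minimal. The same observation gives $i\to j$. ∎

### C. Proof of Lemma 3

Start with $(i,j)=(0,d)$ and repeat the following step, where $s=j-i$:

- If $R_i^+<s$, decrease $i$ by one.
- Otherwise, if $R_j^-<s$, increase $j$ by one.
- Otherwise, stop.

By induction, every arc spanning $[0,d]$ also spans the current interval. The procedure therefore stops at the shortest spanning arc.

Let $u_s$ be the probability that step $s$ is reached, so $u(d,n)=u_{n+1}$ for $n\ge d$. Let $A_s$ be the probability that it is reached with $R_i^+\ge s$. Each backward reach is inspected at most once, and on this last event all that is known about $R_i^+$ is that it is at least $s$. Hence
$$u_{s+1}=u_s-\beta_sA_s,\qquad A_{s+1}=(u_s-A_s)\alpha_{s+1}+A_s(1-\beta_s)\frac{\alpha_{s+1}}{\alpha_s}.$$
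With $b_s=A_s/(s\alpha_s)$, this becomes
$$u_{s+1}-u_s=-s\alpha_s\beta_sb_s,\qquad (s+1)(b_{s+1}-b_s)=u_s-(1+s\alpha_s+s\beta_s)b_s.$$

Put $W_s=u_s-\xi b_s$. Since $A_s\le u_s$ and $\xi<\lambda_h$, we have $W_s\asymp u_s$ for $s\ge s_0:=\lceil C_1d\rceil$, with $C_1$ large. Equation (1) says $\lambda_h\lambda_t-\xi(1+\lambda_h+\lambda_t)=-\xi^2$, and so
$$W_{s+1}=\big(1-\xi/s+O(d/s^2)\big)W_s .$$
Thus $u_s\asymp u_{s_0}(s_0/s)^\xi$ for $s\ge s_0$, which gives the upper bound. In a reach model, $u_{s_0}>0$ because $\mathbb P(R^+=0)>0$. This gives the lower bound. ∎

### D. Proof of Lemma 4

We first show that
$$\mathbb P\big(U_x(n)\cap U_{x+d}(n')\big)\le C(nd)^{-\xi}\qquad(1\le n,d\le n'). \tag{5}$$
Let $l=\lfloor d/2\rfloor$. If $l>n$, use the independent events $U_x(n)$ and $U_{x+d}(l)$. Otherwise the intersection implies $U_x(l)$, $U_{x+d}(l)$, and the absence of an arc of length at most $n$ spanning $[x-l,x+d+l+1]$. These three events depend on disjoint sets of sites. Lemma 3 bounds their joint probability by $Cd^{-2\xi}(d/n)^\xi$.

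*Case $\xi\le1$.* Let $E_x$ be the event that $U_x(x)$ holds and $R_i^+\le x$ for all $0\le i\le x$. On $E_x$, no arc goes from $[0,x]$ to $(x,\infty)$. Both conditions are decreasing in the independent variables $(R_i^+)_{i\le x}$ and $(R_j^-)_{j>x}$. The second has probability at least $c$, so Harris' inequality gives $\mathbb P(E_x)\ge cx^{-\xi}$.

Let $N$ count the $x\in[m,m^2]$ for which $E_x$ occurs, where $m\ge2$. Since $\xi\le1$,
$$\sum_{d\le m^2}d^{-\xi}\le C\sum_{x=m}^{m^2}x^{-\xi}.$$
Thus (5) gives $\mathbb EN^2\le C(\mathbb EN)^2$, and $\mathbb P(N>0)\ge c$ uniformly in $m$. Arbitrarily large cut sites therefore exist with positive probability. Because reaches are finite, this is a tail event, so it has probability one.

*Case $\xi>1$.* Let $N$ count the $x$ in a window of $n$ sites for which $U_x(n)$ occurs. Lemma 3 and (5) give $\mathbb EN\ge cn^{1-\xi}$ and $\mathbb EN^2\le Cn^{1-\xi}$. Hence $\mathbb P(N>0)\ge cn^{1-\xi}$. The windows $[(3l+1)n,(3l+2)n)$, for $0\le l<\lfloor L/3n\rfloor$, give independent trials. ∎

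### E. Proof of Lemma 5

The event $T(R)\ge n$ holds exactly when a source of reach $R$ connects to site $n$ after we set $R_n^-=\infty$. The backbone contains every such path, so this is equivalent to $F_n\le R$.

Fix $0<x<n$. Among sites $i<x$ that are reached from $0$ and have $i+R_i^+\ge x$, the last is $x-G_x$. So $x$ is reached exactly when $R_x^-\ge G_x$. Likewise, $x$ connects to $n$ exactly when $R_x^+\ge F'_{n-x}$, where $F'_{n-x}$ is the first arc length of the backbone of $[x,n]$. When both hold, the backbone neighbors of $x$ are $x-G_x$ and $x+F'_{n-x}$. The sites before $x$, at $x$ and after $x$ are independent, which proves (3).

Now take $f(x,s,t)=\kappa_ts+\kappa_ht$. The arc lengths sum to $n$, so the left side of (3) is at most $(\kappa_h+\kappa_t)n$. If $T(R)<\infty$ almost surely for every $R$, then $F_n\to\infty$ in probability. By (2), the right side is then $(\mu+o(1))n$. This forces $\mu\le\kappa_h+\kappa_t$, that is, $\xi\le1$. ∎

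### F. Proof of Lemma 6

Call the block $J_j=[jn,(j+3)n]$ *good* if an $n$-path covers it, and let $b(n)$ be the probability that it is bad. Goodness depends only on the sites in $((j-1)n,(j+4)n)$. By Lemma 2, a single $n$-path covers any run of consecutive good blocks.

*Step 1: truncation.* From a configuration $\omega$, form $\omega^n$ by resetting to $(0,0)$ every site in $[-n,3n]$ with $R^+>n$. The law of $\omega^n$ has density at most $(1+C/n)^{4n+1}\le C'$ relative to that of $\omega$. Also, $\omega^n$ eventually agrees with $\omega$ on any finite set. Approximating an event $S$ by cylinder events gives
$$\mathbb P(\omega\in S,\ \omega^n\notin S)\to0.$$

Apply this to $S=\{T(R)=\infty\}$. An $n$-path from the source then covers $[0,3n]$ with probability at least $\mathbb P(S)-o(1)$. Next apply it to the event that an infinite path starts in $[-m,0]$. By ergodicity, the probability of this event tends to one as $m\to\infty$. Hence $b(n)\to0$.

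*Step 2: renormalization.* Let $K\ge6$ and $N=Kn$, and consider the blocks $J_j$ with $-2K\le j\le5K$. Two bad blocks whose indices differ by at least $5$ occur with probability at most $CK^2b(n)^2$.

Otherwise, if $[0,3N]$ is not covered by an $n$-path, all bad indices lie in some $[j,j+4]$, with $J_j$ bad and $-5<j<3K$. One $n$-path then covers $[-2N,jn]$ and another covers $[(j+5)n,5N]$.

Call an arc $i\to i'$ a *bridge* if it has length at most $N$ and
$$i\le(j-1)n,\qquad i'\ge(j+5)n,\qquad R_i^-\ge n,\qquad R_{i'}^+\ge n.$$
The last site of the left path before $i$ has an arc to $i$. Similarly, $i'$ has an arc to the next site of the right path. A bridge therefore yields an $N$-path covering $[0,3N]$.

The existence of a bridge is independent of the state of $J_j$. Apply Lemma 3 with $d=6n$ to the reaches $R^+\mathbf 1\{R^-\ge n\}$ and $R^-\mathbf 1\{R^+\ge n\}$. Their tails are $\Lambda(n,s)$ and $\Lambda(s,n)$, which satisfy its hypothesis uniformly in $n$ by (2). No bridge exists with probability at most $CK^{-\xi}$. Summing over $j$,
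$$b(Kn)\le CK^{1-\xi}b(n)+CK^2b(n)^2 .$$

*Step 3: conclusion.* Fix $0<\epsilon<\xi-k$ and take $K$ large. Since $b(n)\to0$, we have $b(Kn)\le K^{1-\xi+\epsilon}b(n)$ for large $n$. Thus $b(n)=O(n^{1-\xi+\epsilon})$ along powers of $K$.

For such $n$, all blocks $J_j$ with $1\le j\le K^kn^{k-1}$ are good with probability tending to one. Lemma 2 joins their covering path to the source path from Step 1, giving an $n$-path that covers $[0,(Kn)^k]$. For general $n$, use the largest power of $K$ not exceeding it. ∎

### G. Proof of Lemma 7

*Step 1: convergence of moments.* By Lemmas 4 and 5, $F_n\to\infty$ in probability. By symmetry, $F_n$ and $G_n$ have the same law. For $j\ge1$, take
$$f(x,s,t)=x^j\big[(x+t)^j-(x-s)^j\big]$$
in (3). The sum on the left telescopes to $n^j(n-G_n)^j$. On the right,
$$f\Lambda=\big(\lambda+O((s+t)^{-1})\big)\,x^j\sum_{l=0}^{j-1}(x-s)^l(x+t)^{j-1-l}.$$
Divide by $n^{2j}$. Induction on $j$ shows that every moment of $G_n/n$ converges. So $G_n/n$ converges in law to some $G\in[0,1]$, and
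$$\mathbb E(1-G)^j=\lambda\sum_{l=0}^{j-1}\mathbb E(1-G)^l\int_0^1y^{j+l}\,\mathbb E\big(y+(1-y)G\big)^{j-1-l}\,dy. \tag{6}$$
The $j$th moment appears only on the left. Hence (6) determines each moment as a polynomial in $\lambda$. It remains to show that these polynomials are the products in (4).

*Step 2: the candidate law.* We use the following standard facts [14]. The function $\phi(z)={}_2F_1(-\gamma,1+\gamma;1;1-z)$ is analytic for $z>0$, solves $(z(z-1)\phi')'=\lambda\phi$, and satisfies $\phi(1)=1$ and $\phi(z)\sim Cz^\gamma$ as $z\to\infty$. Integration gives
$$z(z-1)\phi'(z)=\lambda\int_1^z\phi,$$
so $\phi'(z)\asymp z^{\gamma-1}$ on $[1,\infty)$.

Let the measure $d\phi$ on $[1,\infty)$ include a unit atom at $1$, and put $M_j=\int z^{-j-1}d\phi$. The last display and Tonelli's theorem give, for $j\ge1$,
$$M_{j-1}-M_j=\frac\lambda{j+1}\int_1^\infty z^{-j-1}\phi(z)\,dz=\frac{\lambda}{j(j+1)}M_{j-1}.$$
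So a variable $Z$ with law $z^{-1}d\phi/M_0$ satisfies (4) and the stated tail bound. Letting $j\to\infty$ in (4) shows that its atom is
$$\frac1{M_0}=\frac1{\Gamma(1-\gamma)\Gamma(2+\gamma)}=q.$$

Differentiating the hypergeometric series gives $\phi'(z)=\lambda\sum_{j\ge0}(1-z)^j\,\mathbb EZ^{-j}$ near $z=1$. By analyticity,
$$\phi'(z)=\lambda\,\mathbb E\frac1{1+(z-1)/Z}\qquad(z\ge1).$$
Equivalently, the law $\sigma$ of $1/Z$ satisfies $\sigma=q\delta_1+\mathcal T\sigma$, where
$$(\mathcal T\sigma)(dt)=q\lambda\int\frac{\sigma(dg)}{t+(1-t)g}\,dt,\qquad 0<t<1.$$

*Step 3: identification.* Suppose first that $\lambda<1/4$, and put $\|\sigma\|=\int t^{-1/2}\sigma(dt)$. This is finite by the tail bound. Since $t+(1-t)g\ge\max(t,g)$, the operator $\mathcal T$ has norm at most $4q\lambda<1$. Hence $\sigma=q\sum_{k\ge0}\mathcal T^k\delta_1$.

Consider the measure on finite partitions $0=x_0<\dots<x_k=1$, $k\ge1$, with density
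$$q^k\prod_{m=1}^{k-1}\frac{\lambda}{x_{m+1}-x_{m-1}}.$$
It is invariant under reflection, and rescaling the interval preserves its form. Removing the last interval and rescaling shows that the distribution of the last gap is $q\sum_k\mathcal T^k\delta_1=\sigma$. In particular, it is a probability measure.

Splitting a partition at an interior point $y$ gives the analogue of (3). The sum over sites becomes $\int_0^1dy$, the kernel is exactly $\lambda/(s+t)$, and $s/y$ and $t/(1-y)$ are independent with law $\sigma$. The telescoping in Step 1 now shows that $\sigma$ satisfies (6).

The polynomials determined by (6) thus agree with (4) for $0<\lambda<1/4$, and hence identically. So $G$ has the law of $1/Z$ for every $\lambda<2$. Finally, for $z>1$ and $n=\lceil zR\rceil$,
$$\mathbb P(T(R)\ge zR)=\mathbb P(F_n\le R)\to\mathbb P(Z\ge z).\qquad∎$$

### H. Proof of Lemma 8

Write $h(n)=H(R,n)>0$. By Lemma 7, $\lim_nH(an,bn)\asymp(a/b)^\eta$ for fixed integers $1\le a<b$.

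*Lower bound.* Call a site a *hub* if both its reaches are at least $2n$. By (2), for large $n$, each block of $n$ sites contains a hub with probability at least $c$.

A hub $j\le n$ is reached whenever $T(R)\ge j$. This event depends only on sites before $j$, so it is independent of $j$ being the last hub in $[1,n]$. The last hub therefore exists and is reached with probability at least $c\,h(n)$. Hubs in consecutive blocks are joined by arcs shorter than $2n$, which proves the second claim of the lemma.

Using the first hub in $(n,2n]$ as a new source, we also get
$$h(Kn)\ge c^2h(n)H(2n,Kn)\ge c'K^{-\eta}h(n)$$
for $K\ge3$ and $n\ge n_0(K)$, with $c'$ independent of $K$. Iterating, and then letting $K\to\infty$, gives $h(n)\ge n^{-\eta-o(1)}$.

*Upper bound.* Put $\bar h(n)=n^{-1}\sum_{i=1}^nh(i)\ge h(n)$. For $n\ge R$, let $V$ be the maximum of $i+R_i^+-n$ over reached sites $i\le n$. Reaching $i$ requires $T(R)\ge i$, which is independent of $R_i^+$. So for $v\ge1$,
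$$\mathbb P(V\ge v)\le\min\Big(h(n),\ \Lambda(0,v)\sum_{i=1}^nh(i)\Big)\le C\bar h(n)\min(1,n/v).$$
Every reached site beyond $n$ is also reached from a source of reach $V$ placed at $n$. Splitting the values of $V$ dyadically gives
$$h((m+1)n)\le C\bar h(n)\sum_{j\ge0}2^{-j}H(2^jn,mn)\le C'm^{-\eta}\bar h(n)$$
for each $m\ge1$ and $n\ge n_0(m)$. The last inequality uses dominated convergence and $\eta<1$.

Averaging over $K$ consecutive blocks yields $\bar h(Kn)\le C''K^{-\eta}\bar h(n)$ for $n\ge n_0(K)$, with $C''$ independent of $K$. Iterating, and then letting $K\to\infty$, gives $h(n)\le n^{-\eta+o(1)}$. ∎

### I. Proofs of Propositions 1–3

*Proposition 1.* If $\xi\le1$, apply Lemma 4 to the model of Lemma 1(i). Edges from the start are shorter than $\bar R$, so no plan passes a cut site $x\ge\bar R$. Only finitely many samples lie before that site.

If $\xi>1$, choose $\mu'>\kappa_h+\kappa_t$ in Lemma 1(ii) and apply Lemma 5.

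*Proposition 2.* In the model of Lemma 1(i), edges give arcs of length at most $n=\lceil\Delta\rceil$. If $U_x(n)$ holds for some $x\in[n,L]$, no plan passes $x$. Lemma 4 gives the upper bound.

For the lower bound, $\xi$ is continuous in $\mu$. Choose $\mu'$ in Lemma 1(ii) whose exponent $\xi'$ exceeds $\max(k,1)$. Apply Lemmas 5 and 6 with $n=\lfloor\Delta/M\rfloor-1$ and an exponent strictly between $\max(k,1)$ and $\xi'$.

*Proposition 3.* Lemma 1(i) and Lemma 8 give
$$\mathrm{cross}^\uparrow(L,\infty)\le H(\bar R,\lceil L\rceil)=L^{-\eta+o(1)}.$$
For the lower bound, use Lemma 1(ii) and the second claim of Lemma 8, with $n=\lfloor\min(\delta,1)L/(3M)\rfloor$ and a sufficiently large fixed $K$. This gives $\mathrm{cross}^\uparrow(L,\delta L)\ge L^{-\eta'+o(1)}$, where $\eta'$ is the exponent for $\mu'$. Letting $\mu'\to\mu$ completes the proof. ∎
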